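# Exact Solvability Conditions for Linear Distributed Observers over Networks with Uncertain Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies distributed state estimation for discrete-time linear time-invariant systems when the edge weights are imposed by the network and are constant but not exactly known. The agents run linear observers, communicate once per sample, and may send auxiliary signals along with their estimates. Convergence is required to be uniform in the weights.

For observers driven by output innovations and consensus errors, we give a necessary and sufficient solvability condition and the best worst-case convergence factor, for arbitrary system matrices and an arbitrary compact set of Laplacians. The condition is a PBH test on a hull of this set, made of networks with complex weights.

We then consider jointly detectable agents on a connected undirected graph, each weight being known up to a relative error $\delta\in(0,1)$. A linear observer exists if and only if every eigenvalue that some agent cannot observe has modulus smaller than $(1+\sqrt{1-\delta^2})/\delta$. This threshold does not depend on the graph. On graphs of bounded degree, the local orders and message dimensions can be kept independent of the number of agents.

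---

In distributed state estimation, several agents measure different outputs of one dynamical system, and each of them must reconstruct the whole state by communicating with its neighbors. In continuous time, a large consensus gain makes the network faster than the plant. In discrete time, with one exchange per sample, this remedy is not available. One is therefore led to ask how much instability a given network can track.

If the designer may choose the edge weights, there is no limit. Park and Martins (2017) use augmented observers to solve the problem whenever every source component of the graph is jointly detectable. Wang and Morse (2018) assign the error spectrum under joint observability and strong connectivity. Mitra and Sundaram (2018) route parts of the state along spanning trees. The limit can also be avoided by communicating several times per sample (Wang et al., 2024). Zhao et al. (2026) discuss the trade-offs among these approaches.

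If the weights belong to the network, the known designs with scalar gains require conditions on the Laplacian spectrum (Khan and Jadbabaie, 2011; Gao and Yang, 2025). Fattore et al. (2026) assign one coupling gain to each Jordan miniblock. On an undirected graph, their observer exists if and only if

$$\frac{\mu_M}{\mu_m}<\frac{|\lambda|+1}{|\lambda|-1}\tag{1}$$

for every miniblock with unstable eigenvalue $\lambda$. Here $\mu_m$ and $\mu_M$ are the extreme eigenvalues of the Laplacian grounded at the agents that observe the miniblock. A similar eigenratio governs consensusability (You and Xie, 2011).

Condition (1) is exact for one gain structure, so it does not tell whether the spectrum is a true obstruction. Moreover, the gains must be computed from global information on the weights, and weights that cannot be chosen are seldom known exactly. Uncertain weights have been studied for consensus protocols of prescribed structure (Zelazo and Bürger, 2017; Li and Chen, 2017). The synthesis problem for a single uncertain gain was solved by Tannenbaum (1980). We are not aware of an exact synthesis result for general uncertainty on the weights.

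In this paper the Laplacian is only known to lie in a compact set. The agents may augment both their states and their messages, and all messages pass through the same uncertain weights. We prove three main results.

- For observers driven by output innovations and consensus errors, Theorem 2 gives an exact solvability condition and the optimal convergence factor, with no assumption on the plant, the sensors or the compact set.
- For jointly detectable agents on connected undirected graphs, Theorem 4 replaces (1) with $\kappa<\big((|\lambda|+1)/(|\lambda|-1)\big)^2$, where $\kappa=(1+\delta)/(1-\delta)$ measures only the relative uncertainty. When every weight has tolerance $\delta$, no linear observer, even a time-varying one, does better.
- In the latter case, Theorem 5 reaches the threshold with local orders and message dimensions that depend on the graph only through its maximum degree.

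Several tools are borrowed. Banach algebras and polynomial convexity were applied to stabilization by Byrnes et al. (1984), Green and Kamen (1985), and Shankar and Sule (1992). Controllers that contain a copy of the uncertainty appear in gain scheduling (Packard, 1994). Our extremal function is modeled on that of Siciak (1962), and the role of closed walks is familiar from the invariant theory of quivers (Le Bruyn and Procesi, 1990). The bound on $\kappa$ is the classical gain margin of a single loop. The new point is that every connected undirected network attains it.

Section 1 states the problem and Section 2 introduces the extremal function. Sections 3, 4 and 5 prove the three results. Section 6 compares them with earlier designs and shows the roles of auxiliary signals and of symmetric weights. Section 7 gives an example and Section 8 concludes. Three lemmas are proved in the Appendix.

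**Notation.** For integers $h\le k$, $[h,k]=\{h,\dots,k\}$. The spectrum, spectral radius and spectral norm of a matrix are $\sigma(\cdot)$, $\rho(\cdot)$ and $\|\cdot\|$. The vector of ones is $\mathbf 1$, and $E_i$ is the $N\times N$ matrix whose only nonzero entry is a $1$ in position $(i,i)$. A digraph on $[1,N]$ has weights $a_{ij}\ge0$, $i\neq j$, with $a_{ij}>0$ when there is an edge from $j$ to $i$. Its Laplacian has entries $L_{ij}=-a_{ij}$ and $L_{ii}=\sum_{j\ne i}a_{ij}$. A *source component* is a strongly connected component that no edge enters.

For $\delta\in(0,1)$ we set

$$r_\delta\doteq\frac{1+\sqrt{1-\delta^2}}{\delta}>1 .$$

Let $T_k$ be the $k$th Chebyshev polynomial. We use the following classical facts (Rivlin, 1990), where $f$ is any complex polynomial of degree at most $k$:

$$|f(\pm1/\delta)|\le r_\delta^{k}\max_{-1\le x\le 1}|f(x)|,\qquad T_k(1/\delta)\ge r_\delta^k/2,\tag{2}$$

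$$\frac1{1-\delta x}=\frac1{\sqrt{1-\delta^2}}\Big(1+2\sum_{k\ge1}r_\delta^{-k}T_k(x)\Big),\qquad -1\le x\le1.\tag{3}$$

## 1. Problem set-up

The plant and the measurements of $N\ge2$ agents are described by

$$x(t+1)=Ax(t)+Bu(t),\qquad y_i(t)=C_ix(t),\quad i\in[1,N],\tag{4}$$

with $x(t)\in\mathbb R^n$ and $u$ known to all agents. By adding zero rows, we assume that the matrices $C_i$ have the same size. The Laplacian $L$ is constant and belongs to a known nonempty compact set $\mathbb K$. The elements of $\mathbb K$ may have different edge sets.

A **linear observer** assigns to agent $i$ a state $z_i$, a message $m_i$ and an estimate $\hat x_i$. Both $m_i(t)$ and $\hat x_i(t)$ are linear functions of $z_i(t)$ and $y_i(t)$, while $z_i(t+1)$ is a linear function of

$$z_i(t),\qquad y_i(t),\qquad u(t),\qquad \sum_j a_{ij}\big(m_j(t)-m_i(t)\big).$$

These maps may depend on $i$, $t$ and $\mathbb K$, but not on $L$. The dimensions are arbitrary. Let $e_i\doteq x-\hat x_i$. The observer is **robust** if $\max_{L\in\mathbb K}\|e_i(t)\|\to0$ for all agents, initial conditions and inputs.

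A linear observer is in **innovation form** if it reads

$$\hat x_i(t+1)=A\hat x_i(t)+Bu(t)+c_i(t),\qquad
\begin{bmatrix}c_i(t)\\ w_i(t+1)\end{bmatrix}=G_i\,{\rm col}\{w_i,\varepsilon_i,\zeta_i,\xi_i\}(t),\tag{5}$$

where

$$\varepsilon_i=y_i-C_i\hat x_i,\qquad \zeta_i=\sum_ja_{ij}(\hat x_j-\hat x_i),\qquad \xi_i=\sum_ja_{ij}(\omega_j-\omega_i).$$

Here $w_i$ is an augmented state and $\omega_i=H_i\,{\rm col}\{w_i,\varepsilon_i\}\in\mathbb R^q$ is an auxiliary signal. The gains $G_i$ and $H_i$ may vary with time. In terms of the errors,

$$e_i(t+1)=Ae_i(t)-c_i(t),\quad \varepsilon_i=C_ie_i,\quad \zeta_i=\sum_jL_{ij}e_j,\quad \xi_i=-\sum_jL_{ij}\omega_j .\tag{6}$$

The pairs $(e_i,w_i)$ therefore obey an autonomous linear system. When the gains are constant, we denote its state matrix by $\Gamma(L)$. This system remains meaningful if $L$ is replaced in (6) by any complex matrix.

**Remark 1.** As in the classical gain margin problem, linearity is part of the problem statement. A nonlinear scheme could identify constant weights by means of pilot signals.

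The following assumption is used in Sections 4 and 5.

**Assumption 1.** The pair $(A,{\rm col}\{C_i\}_{i\in[1,N]})$ is detectable.

We let $\rho_*$ be the largest modulus of an eigenvalue that is unobservable for at least one pair $(A,C_i)$, with $\rho_*=0$ if there is none.

## 2. Preliminaries on walks and complex networks

Each exchange multiplies a signal by one entry of $L$. This restricts the polynomials in $L$ that the agents can apply within a given time.

A *walk* of length $k$ from $j$ to $i$ is any sequence $i=i_0,i_1,\dots,i_k=j$ in $[1,N]$, where consecutive indices may coincide. Its *monomial*, in the entries of an $N\times N$ matrix $M$, is $M_{i_0i_1}\cdots M_{i_{k-1}i_k}$. A walk of length zero has monomial $1$.

Let $\mathcal W_{ij}^k$ be the complex span of the monomials of the walks from $j$ to $i$ of length at most $k$. Then $\mathcal W_{ij}^k\mathcal W_{jl}^{k'}\subseteq\mathcal W_{il}^{k+k'}$. We write $\|p\|_{\mathbb K}\doteq\max_{L\in\mathbb K}|p(L)|$.

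A **complex network** is a pair $(S,M)$, where $S\subseteq[1,N]$ is nonempty, $M\in\mathbb C^{N\times N}$ vanishes outside $S\times S$, and the nonzero entries of $M$ define a strongly connected digraph on $S$. A single node counts as strongly connected. We define $\Phi(S,M)$ as the least $r\ge1$ such that

$$|p(M)|\le r^k\|p\|_{\mathbb K}\qquad\text{for all } i\in S,\ k\ge0,\ p\in\mathcal W_{ii}^k,\tag{7}$$

and set $\Phi(S,M)=\infty$ if there is no such $r$. The networks with $\Phi\le r$ form a hull of $\mathbb K$ that grows with $r$.

We say that $(S,M)$ **hides** $\lambda\in\sigma(A)$ if there are vectors $v_i\in\mathbb C^n$, $i\in S$, not all zero, such that

$$Av_i=\lambda v_i,\qquad C_iv_i=0,\qquad \sum_{j\in S}M_{ij}v_j=0,\qquad i\in S.\tag{8}$$

For a single known Laplacian, the absence of such vectors for the unstable eigenvalues is the PBH form of the distributed detectability condition of Ugrinovskii (2013). Finally, we set

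$$R(\lambda)\doteq\inf\{\Phi(S,M):(S,M)\text{ hides }\lambda\}\ \ge1,$$

with $\inf\emptyset=\infty$.

**Lemma 1.** *If $r=\Phi(S,M)<\infty$, there is a constant $\gamma$ such that $|p(M)|\le\gamma r^k\|p\|_{\mathbb K}$ for all $i,j\in S$, $k\ge 0$ and $p\in\mathcal W_{ij}^k$.*

*Proof.* By strong connectivity, there is a walk from $i$ to $j$ whose monomial $\pi$ satisfies $\pi(M)\ne0$. Fix one for each pair and apply (7) to $p\pi$. ∎

## 3. Directed graph case

We first show that a network hiding an eigenvalue limits the speed of every observer in innovation form. We then construct an observer when no such limit is present.

**Lower bound on the error.** Let all $w_i(0)$ be zero. By induction on $t$,

$$e_i(t)=\sum_j\Psi_{ij}(t,L)e_j(0),$$

where the entries of $\Psi_{ij}(t,\cdot)$ belong to $\mathcal W_{ij}^t$. Suppose that $(S,M)$ hides $\lambda$ and that $\Phi(S,M)<\infty$. Run the error system with $M$ in place of $L$, from $e_i(0)=v_i$ for $i\in S$ and $e_i(0)=0$ otherwise. By (8), all the signals $\varepsilon_i,\zeta_i,\xi_i,c_i,w_i$ remain zero. Hence $\lambda^tv_i=\sum_{j\in S}\Psi_{ij}(t,M)v_j$ for $i\in S$. Lemma 1 now gives a constant $\gamma'>0$ such that

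$$\max_{i,j}\max_{L\in\mathbb K}\|\Psi_{ij}(t,L)\|\ge\gamma'\Big(\frac{|\lambda|}{\Phi(S,M)}\Big)^t,\qquad t\ge0.\tag{9}$$

**Filters that the network can implement.** Let $\mathfrak P$ be the algebra of the $N\times N$ matrices $P(s,M)$ whose $(i,j)$th entry is a finite sum $\sum_ks^kp_k(M)$ with $p_k\in\mathcal W_{ij}^k$. It is generated by $E_1,\dots,E_N$, $sI$ and $sM$.

We interpret $s$ as the unit delay. Take a signal in $\mathbb R^N$ whose $i$th entry is a linear function of $w_i(t)$. Multiplication by $E_i$ is a local operation. To apply $s$, each agent stores its entry in a new component of $w_i$. To apply $sL$, each agent sends its entry on a new component of $\omega_i$ and stores the corresponding component of $-\xi_i$. In all three cases the result is a signal of the same kind. Hence, if $P\in\mathfrak P$ has real coefficients, the agents can apply $P(s,L)$ without knowing $L$, by means of feedforward registers.

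For a matrix $P$ with blocks in $\mathfrak P$, we set $\|P\|_\infty\doteq\max\{\|P(s,L)\|:|s|\le1,\ L\in\mathbb K\}$.

**Design of the correction.** We stack the signals by component, so that $e$ consists of $n$ blocks of size $N$, and define

$$\Pi(s,M)\doteq\begin{bmatrix}I-s(A\otimes I_N)\\ s\sum_iC_i\otimes E_i\\ s(I_n\otimes M)\end{bmatrix}.$$

The blocks of $\Pi$ lie in $\mathfrak P$, and (6) gives $\Pi(s,L)e={\rm col}\{-sc,s\varepsilon,s\zeta\}$. Suppose that $P$ has blocks in $\mathfrak P$ and real coefficients, and that

$$\|A\|\,\|\Delta\|_\infty<1,\qquad \Delta\doteq I-P\Pi.\tag{10}$$

Let the agents store $c,\varepsilon,\zeta$ for one step and apply

$$c=(A\otimes I_N)\,P(s,L)\,{\rm col}\{-sc,s\varepsilon,s\zeta\}.\tag{11}$$

Then $c_i(t)$ is a linear function of $w_i(t)$, so (11) is a time-invariant observer of the form (5).

The initial contents of the registers are flushed after finitely many steps. From then on $c=(A\otimes I_N)(I-\Delta)e$, and so

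$$e=s(A\otimes I_N)\Delta(s,L)\,e .$$

By (10), the matrix $I-s(A\otimes I_N)\Delta(s,L)$ is nonsingular for $|s|\le1$. Thus $e(t)\to0$. By (6), the signals $c,\varepsilon,\zeta$ tend to zero, and so do the registers they drive. Therefore (10) ensures that $\Gamma(L)$ is Schur for every $L\in\mathbb K$.

**Theorem 2.** *Consider system (4) and any nonempty compact set $\mathbb K$ of Laplacians. The following statements are equivalent.*

*i) There is a robust, possibly time-varying, observer in innovation form.*

*ii) There is a time-invariant observer in innovation form such that $\Gamma(L)$ is Schur for every $L\in\mathbb K$.*

*iii) $|\lambda|<R(\lambda)$ for every $\lambda\in\sigma(A)$.*

*Moreover, with the infimum taken over all time-invariant observers in innovation form,*

$$\inf\ \max_{L\in\mathbb K}\rho(\Gamma(L))=\max_{\lambda\in\sigma(A)}\frac{|\lambda|}{R(\lambda)}.\tag{12}$$

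*Proof.* Consider the property

(H) no $\lambda\in\sigma(A)$ is hidden by a complex network with $\Phi(S,M)\le|\lambda|$.

Statement iii) implies (H) by definition, and i) implies (H) by (9). By Lemma A.1, (H) yields a matrix $P$ satisfying (10), and hence ii).

Now take any time-invariant observer (5) and any $\theta>\max_{\mathbb K}\rho(\Gamma(L))$. By compactness and Cauchy's formula, $\theta^{-t}\|\Gamma(L)^t\|$ is bounded uniformly in $t$ and $L\in\mathbb K$. Then (9) gives $\theta\ge|\lambda|/R(\lambda)$ for every $\lambda$. This proves "$\ge$" in (12). Under ii) we may take $\theta<1$, which proves i) and iii).

Finally, let $\theta$ exceed the right-hand side of (12). The matrix $A/\theta$ has the same eigenvectors as $A$, so it satisfies iii) and admits an observer as in ii). Multiplying its gains $G_i$ by $\theta$ gives an observer for $A$ whose matrix $\Gamma(L)$ is $\theta$ times a Schur matrix. This proves "$\le$". ∎

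**Remark 2.** For a fixed degree of $P$, condition (10) is convex in the coefficients of $P$. The proof shows that one of these convex problems is feasible whenever a robust observer in innovation form exists.

In two cases the criterion reduces to a test on the individual graphs.

**Corollary 3.** *Suppose that $\mathbb K$ is finite or that $\rho(A)\le1$. A robust observer in innovation form exists if and only if $(A,{\rm col}\{C_i\}_{i\in S})$ is detectable for every source component $S$ of every $L\in\mathbb K$.*

*Proof.* Let $L_S$ be obtained from $L$ by setting to zero the entries outside $S\times S$. If $S$ is a source component of $L\in\mathbb K$, then $p(L_S)=p(L)$ for all $p$ in (7), so $\Phi(S,L_S)=1$. If the corresponding pair is not detectable, $(S,L_S)$ hides some $\lambda$ with $|\lambda|\ge1$. This proves necessity.

Conversely, suppose that (H) fails for $(S,M)$ and $\lambda$, so that $|\lambda|\ge1$. Fix $i\in S$. The polynomials in $\bigcup_k\mathcal W_{ii}^k$ generate a closed, unital, self-adjoint subalgebra of the continuous functions on $\mathbb K$. Under either hypothesis, (7) shows that $p\mapsto p(M)$ defines a character of this subalgebra. Every such character is the evaluation at some $L\in\mathbb K$.

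Hence closed walks at $i$ have the same monomials at $M$ and at $L$. In particular, $S$ is the strongly connected component of $i$ in the graph of $L$. For $j\in S$, choose a walk from $j$ to $i$ whose monomial $\pi_j$ is nonzero at $M$, and set $g_j=\pi_j(M)/\pi_j(L)$. Completing walks to closed ones shows that $g_j$ is well defined and that $L_{jl}=g_jM_{jl}/g_l$ on $S\times S$.

The vectors $g_jv_j$ thus satisfy (8) for $L_S$. The block of $L$ indexed by $S$ is nonsingular unless $S$ is a source component, in which case its kernel is spanned by $\mathbf 1$. So $S$ is a source component, and all $g_jv_j$ equal one eigenvector that no agent in $S$ observes. ∎

## 4. Undirected graph case

We now assume that every $L\in\mathbb K$ is symmetric and satisfies

$$(1-\delta)L_0\preceq L\preceq(1+\delta)L_0,\tag{13}$$

where $\delta\in(0,1)$ and $L_0$ is the Laplacian of a connected undirected graph. This holds, for instance, if each weight is within a factor $1\pm\delta$ of its nominal value.

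A central processor could precondition with $L_0$ and run a Chebyshev iteration with convergence factor $1/r_\delta$. The agents cannot imitate this directly, since each application of the preconditioner would require signals to cross the whole graph. Nevertheless, the same threshold is achievable.

**Theorem 4.** *Let Assumption 1 hold, and let all $L\in\mathbb K$ be symmetric and satisfy (13). If*

$$\rho_*<r_\delta,\tag{14}$$

*there is a robust time-invariant observer in innovation form. Conversely, suppose that (14) fails.*

*a) If $\alpha L_0\in\mathbb K$ whenever $|\alpha-1|\le\delta$, there is no robust linear observer of any kind.*

*b) Suppose that $\mathbb K$ is convex and centrally symmetric about $L_0$, that $\delta$ is the least number for which (13) holds, and that some eigenvector of $A$, with eigenvalue of modulus $\rho_*$, lies in $\ker C_i$ for all agents but one. Then there is no robust observer in innovation form.*

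*Proof.* Let $(S,M)$ hide $\lambda$, with $r\doteq\Phi(S,M)\le|\lambda|$. By (8), $|\lambda|\le\rho_*$, so (14) gives $r<r_\delta$. We derive a contradiction, which proves (H).

*Step 1: an algebra of functions on $\mathbb K$.* Let $\mathcal S$ be the set of functions on $\mathbb K$ of the form $\sum_{k\ge0}p_k$, where $p_k$ is a polynomial of degree at most $k$ in the entries of $L$ and $\sum_kr^k\|p_k\|_{\mathbb K}<\infty$. It is an algebra, by the Cauchy product.

Let $\bar L$ and $\bar L_0$ be obtained by deleting the first row and column of $L$ and $L_0$. By (13), $\bar L=\bar L_0^{1/2}(I-\delta X)\bar L_0^{1/2}$, where $X$ is symmetric, affine in $L$, and $\|X\|\le1$ on $\mathbb K$. Since $r<r_\delta$, expansion (3) shows that the entries of $\bar L^{-1}$ belong to $\mathcal S$. With $\tau\doteq\det\bar L$, we get $1/\tau=\det\bar L^{-1}\in\mathcal S$.

Now write any $f\in\mathcal S$ as $\tau^N(\tau^{-N}f)$, and apply Lemma A.2 to each term of a series for $\tau^{-N}f$. It follows that, *for every pair $(i,j)$*, the function $f$ has an expansion

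$$f=\sum_kp_k\ \text{ on }\mathbb K,\qquad p_k\in\mathcal W_{ij}^k,\qquad\sum_kr^k\|p_k\|_{\mathbb K}<\infty.\tag{15}$$

*Step 2: evaluation at $M$.* For $i,j\in S$, set $\varphi_{ij}(f)\doteq\sum_kp_k(M)$. This series converges absolutely by Lemma 1. Its sum does not depend on the expansion (15). Indeed, if $f=0$, the $k$th partial sum lies in $\mathcal W_{ij}^k$ and is $o(r^{-k})$ on $\mathbb K$, so its value at $M$ tends to zero. The maps $\varphi_{ij}$ are linear and, for $i,j,l\in S$,

$$\varphi_{ii}(1)=1,\qquad\varphi_{ij}(L_{ij})=M_{ij},\qquad\varphi_{il}(ff')=\varphi_{ij}(f)\varphi_{jl}(f').\tag{16}$$

Suppose that $i\in S$ and $j\notin S$. Multiplying the expansions of $1$ for $(i,j)$ and for $(j,i)$ gives an expansion of $1$ for $(i,i)$ in which every walk visits $j$. All these monomials vanish at $M$, contradicting $\varphi_{ii}(1)=1$. Hence $S=[1,N]$.

*Step 3: the kernel of $M$.* Set $g_j\doteq\varphi_{1j}(1)$ and $L'_{ij}\doteq\varphi_{11}(L_{ij})$. By (16), $g_j\ne0$ and $L'_{ij}=g_iM_{ij}/g_j$. Since $\varphi_{11}$ is a unital homomorphism on $\mathcal S$, the identities $L\mathbf 1=0$ and $\bar L\bar L^{-1}=I$ show that $L'\mathbf 1=0$ and that $L'$ has rank $N-1$.

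By (8), $\sum_jL'_{ij}g_jv_j=0$ for all $i$. So all $g_jv_j$ equal one vector $v\ne0$. Then $Av=\lambda v$ and $C_iv=0$ for all $i$, with $|\lambda|\ge1$. This contradicts Assumption 1, and sufficiency follows from the proof of Theorem 2.

*Proof of a).* Choose $i$ and a unit vector $v$ with $Av=\lambda v$, $C_iv=0$ and $|\lambda|=\rho_*$. Take $x(0)=v$, $u=0$, zero observer states, and $L=\alpha L_0$. Complex initial states are allowed, by linearity. Then $v^*e_i(t)$ is a polynomial in $\alpha$ of degree at most $t$. At $\alpha=0$ agent $i$ measures and receives nothing, so this polynomial equals $\lambda^t$. By (2), its largest modulus for $|\alpha-1|\le\delta$ is at least $(\rho_*/r_\delta)^t\ge1$.

*Proof of b).* By compactness, central symmetry and minimality of $\delta$, there are a matrix $\Xi$ and a vector $z\notin{\rm span}\{\mathbf 1\}$ such that $L_0\pm\Xi\in\mathbb K$ and $z^\top\Xi z=-\delta z^\top L_0z$. The matrix $L'=L_0+\Xi/\delta$ is positive semidefinite, so $L'z=0$.

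Let $v$ be the given eigenvector and $\lambda$ its eigenvalue. By subtracting a multiple of $\mathbf 1$, we make $z$ vanish at the agent that observes $v$. Let $S$ be a connected component of the graph of $L'$ on which $z$ is not zero. Then $(S,L'_S)$ hides $\lambda$, with $v_i=z_iv$.

For $p$ as in (7), we have $p(L'_S)=p(L')$. By convexity, $L_0+\alpha\Xi\in\mathbb K$ for $|\alpha|\le1$. Applying (2) to $\alpha\mapsto p(L_0+\alpha\Xi)$ gives $R(\lambda)\le r_\delta\le|\lambda|$, and Theorem 2 applies. ∎

## 5. Observers of bounded order

Theorem 4 does not bound the order of the observer. We now obtain such a bound when the undirected graph is known and $\mathbb K$ is given by

$$(1-\delta)a^0_{ij}\le a_{ij}=a_{ji}\le(1+\delta)a^0_{ij},\tag{17}$$

with arbitrary nominal weights $a^0_{ij}$. The auxiliary signals will now carry copies of the estimates, so the observer is linear but not in innovation form.

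The difficulty is that agent $i$ receives $\hat x_j$ multiplied by the unknown $a_{ij}$. To form a difference that vanishes at consensus, it must multiply its own estimate by exactly the same factor. Lemma A.3 shows that suitable polynomials in the weights incident to $i$ can be applied to both estimates.

**Theorem 5.** *Let Assumption 1 hold. Let the graph be undirected and connected, with at most $d$ neighbors per node, and let $\mathbb K$ be given by (17), with $\delta\in(0,1)$. A robust linear observer exists if and only if $\rho_*<r_\delta$. If so, there is a time-invariant one in which the order and the message dimension of every agent are at most $\beta n$, where $\beta$ depends only on $d$, $\delta$ and $\rho_*$.*

*Proof.* Necessity is Theorem 4 a). Assume $\rho_*<r_\delta$.

*Step 1: locally observable modes.* The component of $x$ associated with the eigenvalues of modulus greater than $\rho_*$ is observable for every agent. Each agent estimates it with a local Luenberger observer of order at most $n$, and subtracts its estimated contribution from $y_i$. This only introduces exponentially decaying terms that do not depend on $L$. So we may assume $\rho(A)\le\rho_*$.

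*Step 2: differences along the edges.* Fix $\varrho$ with $\max\{1,\rho_*\}<\varrho<r_\delta$. By Lemma A.3, there are an integer $k$, depending only on $d,\delta,\rho_*$, and polynomials $\psi_i$ such that

$$\|1-\psi_i\|_{\mathbb K}\,\rho_*^{k+1}<1.\tag{18}$$

Moreover, for $j=i$ and for each neighbor $j$ of $i$, the polynomial $\psi_i$ is a combination of at most $(k+1)^{d+1}$ monomials of walks from $j$ to $i$. These walks have length at most $k$ and visit only $i$ and its neighbors.

Give each step of each of these walks its own block of $n$ message components. On that block, the node where the step starts transmits, and the node where it ends stores the negative of what it receives. If no other node in the closed neighborhood of the receiver transmits on the block, this multiplies the signal by the required entry of $L$.

Centers $i$ at distance at least $4$ from each other can thus share their blocks. A greedy coloring shows that $(d+1)^3$ families of blocks suffice for the whole graph. After padding the shorter walks with delays, agent $i$ has at time $t$ the vector

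$$\psi_i\big(\hat x_j(t-k)-\hat x_i(t-k)\big)$$

for each neighbor $j$. Each node serves at most $d+1$ centers. So its memory and message dimension are at most $n$ times a function of $d$ and $k$.

*Step 3: the observer.* We use the multisensor decomposition and the tree routing of Mitra and Sundaram (2018). Let $\mathcal U_i$ be the unobservable subspace of $(A,C_i)$, and choose a basis adapted to the invariant subspaces $\mathcal U_1\supseteq\mathcal U_1\cap\mathcal U_2\supseteq\cdots$. Then $A$ is block lower triangular, with possibly void diagonal blocks $A_1,\dots,A_{N+1}$. For $\ell\le N$, we have $C_\ell=[\,*\ \cdots\ *\ \ C_{\ell\ell}\ \ 0\ \cdots\ 0\,]$ with $(A_\ell,C_{\ell\ell})$ observable. The block $A_{N+1}$ is Schur by Assumption 1.

Let the superscript $\ell$ denote the $\ell$th block of a vector. Every agent updates block $N+1$ in open loop. For $\ell\le N$, agent $\ell$ uses

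$$\hat x_\ell^\ell(t+1)=\big[A\hat x_\ell(t)+Bu(t)\big]^\ell+F_\ell\big(y_\ell(t)-C_\ell\hat x_\ell(t)\big),$$

with $A_\ell-F_\ell C_{\ell\ell}$ Schur. Choose a spanning tree rooted at $\ell$. An agent $i\ne\ell$, with parent $j$ in this tree, uses

$$\hat x_i^\ell(t+1)=\Big[A^{k+1}\Big(\hat x_i(t-k)+\psi_i\big(\hat x_j(t-k)-\hat x_i(t-k)\big)\Big)+\sum_{h=0}^kA^hBu(t-h)\Big]^\ell .$$

Storing the past values of $\hat x_i$ and $Bu$ takes at most $2(k+1)n$ states. Once the registers are flushed, the error of agent $i$ obeys

$$e_i^\ell(t+1)=\big[A^{k+1}\big((1-\psi_i)e_i(t-k)+\psi_ie_j(t-k)\big)\big]^\ell .$$

Order the errors $e_i^\ell$ by $\ell$ and then by depth in the $\ell$th tree. The error system is then block triangular. Its diagonal recursions have matrices $A_\ell-F_\ell C_{\ell\ell}$, $A_{N+1}$ and, with delay $k+1$, $(1-\psi_i)A_\ell^{k+1}$. By (18), they are all asymptotically stable for every $L\in\mathbb K$. Convergence is uniform because $\mathbb K$ is compact. ∎

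## 6. Comparisons

For $\rho_*>1$, condition (14) can be written as

$$\frac{1+\delta}{1-\delta}<\Big(\frac{\rho_*+1}{\rho_*-1}\Big)^2 .$$

Compared with (1), the right-hand side is squared and the Laplacian eigenratio has disappeared. Also, Fattore et al. (2026) assume that each pair $(A,C_i)$ can be brought to Kalman detectability form by permuting one common Jordan basis. No such assumption is needed here.

On the other hand, their observers are much smaller and exchange only the estimates, which corresponds to $q=0$ in (5). The next result shows that state augmentation and agent-dependent constant gains cannot replace the auxiliary signals.

**Proposition 6.** *Let $A=\lambda\in\mathbb R$ with $|\lambda|>1$, $C_1=1$, and $C_i=0$ for $i\ne1$. Let $\mathbb K$ be given by (17) on an undirected ring with unit nominal weights and $N\ge4$ even. If a time-invariant observer (5) with $q=0$, of any order, makes $\Gamma(L)$ Schur for all $L\in\mathbb K$, then $\delta\le4N^2|\lambda|^{-N/2}$.*

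*Proof.* We have $\Gamma(L)=\Gamma(0)+ULV$, with $U$ and $V$ block diagonal. Give two opposite edges the weights $1+\alpha_1$ and $1+\alpha_2$, and let $J$ be their $N\times2$ incidence matrix. Define

$$Y(s)\doteq-sJ^\top V\big(I-s\Gamma(L_0)\big)^{-1}UJ,\qquad Z\doteq Y_{12}Y_{21}.$$

Then $Y$ is analytic for $|s|\le1$ and $Y(0)=0$. The two edges are at distance $N/2-1$, so $Z$ has a zero of order at least $N$ at the origin. Moreover,

$$\chi(s;\alpha_1,\alpha_2)\doteq\frac{\det(I-s\Gamma(L))}{\det(I-s\Gamma(L_0))}=(1+\alpha_1Y_{11})(1+\alpha_2Y_{22})-\alpha_1\alpha_2Z .$$

All cofactors of $L$ equal

$$\tau=N+(N-1)(\alpha_1+\alpha_2)+(N-2)\alpha_1\alpha_2 .$$

At any complex zero of $\tau$, the kernel of $L$ has dimension at least two, so it contains a nonzero vector that vanishes at node 1. Then $\lambda\in\sigma(\Gamma(L))$. Since $\tau$ is irreducible, $\chi(1/\lambda;\alpha_1,\alpha_2)=\tau/N$. Comparing coefficients gives $Z(1/\lambda)=1/N^2$.

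By hypothesis, $\chi\ne0$ for $|s|\le1$ and real $\alpha_1,\alpha_2$ of modulus at most $\delta$. Take in turn $\alpha_2=0$, $\alpha_1=0$ and $\alpha_1=\delta$. We find that

$$\delta Y_{11},\qquad\delta Y_{22},\qquad\delta Y_{22}-\frac{\delta^2Z}{1+\delta Y_{11}}$$

are analytic in the unit disc, vanish at $0$, and omit all real values of modulus at least $1$. The map $s\mapsto2s/(1+s^2)$ sends the disc conformally onto the complement of these values. By the Schwarz lemma, each of the three functions is bounded by $2|s|/(1-|s|^2)$. This is at most $N$ on the circle $|s|=1-1/N$, so $\delta^2|Z|\le2N(N+1)$ there.

If $1/|\lambda|\le1-1/N$, the maximum principle for $Z/s^N$ and the bound $(1-1/N)^{-N}\le4$ give $\delta^2/N^2\le8N(N+1)|\lambda|^{-N}$, which implies the claim. Otherwise $|\lambda|^{-N/2}>1/2$, and the claim is trivial. ∎

Symmetry of the weights is also essential. The reason is visible in (7): on a digraph, some weights can be probed repeatedly only by going around a long cycle.

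**Proposition 7.** *Let $A=\lambda\in\mathbb R$, $N\ge3$, $C_N=1$, and $C_i=0$ for $i<N$. Consider the directed ring $1\to2\to\cdots\to N-1\to1$ together with the edge $N\to1$. Let the edges $N\to1$ and $N-1\to1$ have weights $\alpha$ and $2-\alpha$, where $\alpha$ is only known to satisfy $|\alpha-1|\le\delta<1$, and let the other weights be $1$. A robust linear observer exists if and only if $|\lambda|^{N-1}<r_\delta$.*

*Proof.* Take $x(0)=1$, $u=0$ and zero observer states. Then $\hat x_1(t)\in\mathcal W_{1N}^t$. A walk with nonzero monomial uses the edge $N\to1$ once, and the edge $N-1\to1$ at most $t/(N-1)$ times. So $e_1(t)$ is a polynomial in $\alpha$ of degree at most $1+t/(N-1)$, equal to $\lambda^t$ at $\alpha=0$. Necessity follows from (2).

Conversely, let $(S,M)$ hide $\lambda$, with $\Phi(S,M)<\infty$. By (7), closed-walk polynomials at nodes of $S$ that vanish on $\mathbb K$ also vanish at $M$. So $M_{ii}=L_{ii}$ for $i\in S$, and $M$ uses only edges of the given graph. Hence $S$ is a single node or the whole ring. A single node cannot hide $\lambda$, because either $M_{ii}\ne0$ or $C_i\ne0$.

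The block of $M$ indexed by the ring has determinant $2-\pi(M)$, where $\pi$ is the product of the entries $-M_{ij}$ along the ring. Thus $\pi(M)=2$. Applying (7) and (2) to $T_k((\pi-1)/\delta)$ gives $\Phi(S,M)^{k(N-1)}\ge r_\delta^k/2$ for all $k$. Therefore $R(\lambda)^{N-1}\ge r_\delta$, and Theorem 2 proves sufficiency. ∎

## 7. Numerical example

Consider $x(t+1)=2x(t)$, measured by one of $N=100$ agents on a ring with unit nominal weights. For the undirected ring, the grounded Laplacian has extreme eigenvalues $2\mp2\cos(\pi/N)$. Condition (1) then requires $|\lambda|<1/\cos(\pi/100)\approx1.0005$, so it fails even with exactly known weights. Table 1 evaluates the results above.

| Graph | Observer class | Tolerance $\delta$ |
|---|---|---|
| Undirected ring | Time-invariant, (5) with $q=0$ and $\Gamma(L)$ Schur | $\delta\le3.6\cdot10^{-11}$ is necessary |
| Undirected ring | Innovation form, or all linear observers | solvable if and only if $\delta<0.8$ |
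| Directed ring of Proposition 7 | All linear observers | solvable if and only if $\delta<2^{100}/(1+2^{198})\approx3.2\cdot10^{-30}$ |

*Table 1. Admissible relative error on the weights.*

The value $0.8$ is the same for every $N$. On the ring, the mechanism of Theorem 5 reduces to one identity. If $j$ and $l$ are the neighbors of $i$, then

$$L_{ii}^2+L_{ij}L_{ji}-L_{il}L_{li}=-2L_{ii}L_{ij}.$$

Agent $i$ can apply the left-hand side to $\hat x_i$ and the right-hand side to $\hat x_j$. After two exchanges it therefore has $2a_{ij}L_{ii}(\hat x_j-\hat x_i)$ exactly, without knowing any weight.

## 8. Conclusions

We have characterized the existence of robust distributed observers in innovation form, and their best convergence factor, for every compact set of constant Laplacians. For jointly detectable agents on a connected undirected graph with a common relative tolerance on the weights, the limit for all linear observers depends only on this tolerance and on $\rho_*$. On graphs of bounded degree, it can be reached with local resources that do not grow with the network.

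Some questions remain open. Theorem 2 gives no bound on the order, and its necessity part does not cover observers outside the innovation form. We have no finite algorithm for computing $R(\lambda)$ for a general set $\mathbb K$. The constant $\beta$ in Theorem 5 grows quickly with the degree, and we have not optimized it. Noise amplification and time-varying weights have not been considered.

## Appendix

**Lemma A.1.** *If (H) holds, then for every $\epsilon>0$ there is a matrix $P$, with blocks in $\mathfrak P$ and real coefficients, such that $\|I-P\Pi\|_\infty<\epsilon$.*

*Proof.* Let $\mathfrak B$ be the closure of $\mathfrak P$ in the Banach algebra of continuous $N\times N$ matrix functions on $\{|s|\le1\}\times\mathbb K$. It suffices to show that $\Pi$ has a left inverse over $\mathfrak B$. Indeed, this inverse can be approximated by a matrix $P$ over $\mathfrak P$. Since $\Pi$ and $\mathbb K$ are real, conjugating the coefficients of $P$ leaves $\|I-P\Pi\|_\infty$ unchanged. Taking their real parts therefore does not increase it.

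Suppose that there is no left inverse. Then the block rows of $\Pi$ generate a proper submodule of the left $\mathfrak B$-module $\mathfrak B^n$. As $\mathfrak B^n$ is finitely generated, this submodule lies in a maximal one. Let $\mathcal X$ be the quotient by that maximal submodule. It is a simple module.

Let $S\doteq\{i:E_i\mathcal X\ne0\}$, so that $\mathcal X=\bigoplus_{i\in S}E_i\mathcal X$. For a nonzero $z\in E_i\mathcal X$, we have

$$E_i\mathfrak BE_iz=E_i\mathfrak Bz=E_i\mathcal X.$$

So $E_i\mathcal X$ is a simple module over the unital Banach algebra $E_i\mathfrak BE_i$. This algebra is commutative, since its elements are scalar functions times $E_i$.

In a commutative unital complex Banach algebra, every maximal ideal is the kernel of a character, and characters have norm at most one (Rudin, 1991, Chapters 10 and 11). Hence $E_i\mathcal X$ has dimension one, and each element of $E_i\mathfrak BE_i$ acts on it as a scalar whose modulus is at most the norm of that element.

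We identify $\mathcal X$ with $\mathbb C^S$, with the $E_i$ acting as coordinate projections. The central element $sI$ acts as a scalar $s_0$, by Schur's lemma, and $|s_0|\le\|sE_i\|_\infty=1$. The generator $sM$ acts as a matrix $M'$. The digraph of $M'$ on $S$ is strongly connected, since otherwise a coordinate subspace would be a proper nonzero submodule.

Let $v^1,\dots,v^n\in\mathbb C^S$ be the images of the canonical generators of $\mathfrak B^n$. They are not all zero. Set $v_i\doteq{\rm col}\{v^1_i,\dots,v^n_i\}$. The block rows of $\Pi$ are zero in $\mathcal X$, which means that

$$v_i=s_0Av_i,\qquad s_0C_iv_i=0,\qquad\sum_{j\in S}M'_{ij}v_j=0,\qquad i\in S.$$

The first equation forces $s_0\ne0$. Set $\lambda=1/s_0$ and $M^\circ=\lambda M'$, extended by zeros. Then $|\lambda|\ge1$ and $(S,M^\circ)$ hides $\lambda$.

Finally, take a closed walk $i=i_0,\dots,i_l=i$ with $i\in S$, length $l\le k$ and monomial $\pi$. We have

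$$s^k\pi(M)E_i=s^{k-l}E_{i_0}(sM)E_{i_1}\cdots(sM)E_{i_l},$$

and this element acts on $E_i\mathcal X$ as $s_0^k\pi(M^\circ)$. By linearity, for every $p\in\mathcal W_{ii}^k$, the element $s^kp(M)E_i$ acts as $s_0^kp(M^\circ)$. Its norm is $\|p\|_{\mathbb K}$, so $|p(M^\circ)|\le|\lambda|^k\|p\|_{\mathbb K}$. Thus $\Phi(S,M^\circ)\le|\lambda|$, which contradicts (H). ∎

**Lemma A.2.** *Let $\tau$ be the common value of the cofactors of a symmetric Laplacian. For every polynomial $f$ of degree at most $k$ in the entries of $L$, and all $i,j\in[1,N]$, there is $p\in\mathcal W_{ij}^{k+N(N-1)}$ that equals $\tau^Nf$ on all symmetric Laplacians.*

*Proof.* We view a monomial in the entries of a symmetric matrix as an undirected multigraph on $[1,N]$, in which diagonal entries are loops. If the multigraph is connected and spanning, and its set of odd-degree vertices is the symmetric difference $\{i\}\triangle\{j\}$, then it has an Euler trail from $j$ to $i$. By symmetry of $L$, the monomial equals the monomial of this walk. So it suffices to write $\tau^Nf$ as a combination of such monomials.

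We use two expressions for $\tau$. First, by the matrix-tree theorem, $\tau$ is the sum over the spanning trees of the products of their weights. Hence $\tau f$ is a combination of monomials of degree at most $k+N-1$ whose multigraphs are connected and spanning.

Second, for any $h,l$, the polynomial $\tau$ is, up to sign, the minor obtained by deleting row $h$ and column $l$. Each term of this minor has degree $N-1$, and its set of odd-degree vertices is $\{h\}\triangle\{l\}$.

Take a monomial of $\tau f$, and let $O$ be its set of odd-degree vertices. The set $O\triangle\{i\}\triangle\{j\}$ has even cardinality, so it splits into at most $\lfloor N/2\rfloor\le N-1$ pairs. For each pair $\{h,l\}$, multiply the monomial by $\tau$, expanded as the $(h,l)$ cofactor. Expand the remaining factors of $\tau^{N-1}$ as principal minors. Every resulting monomial has the required form and degree. ∎

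**Lemma A.3.** *Let $\mathbb K$ be as in Theorem 5 and let $1<\varrho<r_\delta$. There is a constant $\gamma$, depending only on $d,\delta,\varrho$, with the following property. For every node $i$ and every $k\ge d2^{d-1}$, there is a real polynomial $\psi_i$ in the weights incident to $i$ such that:*

*i) $\|1-\psi_i\|_{\mathbb K}\le\gamma\varrho^{-k}$;*

*ii) for $j=i$ and for each neighbor $j$ of $i$, $\psi_i$ equals on $\mathbb K$ a real combination of at most $(k+1)^{d+1}$ monomials of walks from $j$ to $i$, which have length at most $k$ and visit only $i$ and its neighbors.*

*Proof.* Let $b_1,\dots,b_\nu$, $\nu\le d$, be the weights incident to $i$, so that $L_{ii}=\sum_lb_l$. Let $\mathcal C$ be the real algebra generated by $L_{ii},b_1^2,\dots,b_\nu^2$. Each $b_l^2$ is the monomial of a round trip to a neighbor. So monomials in these generators correspond to closed walks at $i$. After multiplication by $b_l$, they correspond, up to sign, to walks from the $l$th neighbor to $i$.

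We adapt the classical argument by which each square root is recovered from a sum of square roots. Consider

$$Q(z)\doteq\prod_{\epsilon_2,\dots,\epsilon_\nu\in\{\pm1\}}\Big(L_{ii}+z-\sum_{l\ge2}\epsilon_lb_l\Big).$$

With $L_{ii}$ regarded as a separate variable, this product is even in each of $b_2,\dots,b_\nu$. So $Q(z)=Q_0(z^2)+zQ_1(z^2)$, where $Q_0$ and $Q_1$ have coefficients in $\mathcal C$. The factor with all signs positive vanishes at $z=-b_1$. Therefore

$$Q_0(b_1^2)=b_1Q_1(b_1^2)=\tfrac12Q(b_1)=\tfrac12\prod_{I\subseteq[2,\nu]}2\Big(b_1+\sum_{l\in I}b_l\Big)\doteq h_1 .$$

Thus $h_1\in\mathcal C\cap b_1\mathcal C$. Define $h_l\in\mathcal C\cap b_l\mathcal C$ in the same way, and let $h\doteq h_1\cdots h_\nu$.

The set $\mathcal C\cap b_l\mathcal C$ is closed under multiplication by $b_l$. Hence, for every real polynomial $f$ in $b_1,\dots,b_\nu$, the product $hf$ belongs to $\mathcal C$ and to every $b_l\mathcal C$. All the identities used are homogeneous, so degrees equal walk lengths. There are at most $(k+1)^{d+1}$ monomials of degree at most $k$ in the generators of $\mathcal C$. So ii) holds for every multiple of $h$ of degree at most $k$.

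It remains to choose the multiple. The polynomial $h$ is a product of $D=\nu2^{\nu-1}$ linear forms with nonnegative coefficients. If $h^0$ is its nominal value, then

$$h/h^0=\prod_{l=1}^D(1-\delta x_l),$$

where each $x_l$ is affine in the weights and $|x_l|\le1$ on $\mathbb K$. Multiplying $D$ copies of (3) gives $h^0/h=\sum_lf_l$, with $\deg f_l\le l$ and $\sum_l\varrho^l\|f_l\|_{\mathbb K}\le\gamma_0^D$. Here $\gamma_0\ge1$ depends only on $\delta$ and $\varrho$. The polynomial

$$\psi_i\doteq\frac h{h^0}\sum_{l\le k-D}f_l$$

has degree at most $k$ and satisfies $\|1-\psi_i\|_{\mathbb K}\le(2\gamma_0\varrho)^D\varrho^{-k}$. Since $D\le d2^{d-1}$, this proves i). ∎
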